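\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,fullpage}
\usepackage{algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\lo}{\underline s}
\newcommand{\hi}{\overline s}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}

\begin{document}
\title{The Power and Limits of Surrogate Tuning: Exact Approximation Thresholds for Bilevel Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bilevel approach to network utility maximization (NUM) of Ji and Ying, the network maximizes concave surrogate utilities whose parameters are tuned to raise the true utility. The known guarantees are convergence to a stationary point and, for $\alpha$-fair utilities on one link, exactness. We ask how much of the true optimum tuning can recover on general networks, and how much it can recover in polynomial time. For smooth increasing utilities, concave or not, both answers come from one scalar inequality, read with two different orders of quantifiers. The first order characterizes the worst-case guarantees of optimal tuning. Under the second, a local update with no messages between users attains the guarantee. When the second fails, the guarantee is NP-hard to attain even relative to the best tuning, under a condition on the surrogates that covers the usual $\alpha$-fair setting. For example, $\alpha$-fair surrogates are lossless on every topology when the true exponents lie in the tuning range. If the true utilities are $w\sqrt x$ with $w\in[1,R]$, the approximation threshold is exactly $(1+R)/(2\sqrt R)$. If they are $x$ or $\log(1+x)$, no constant factor is possible unless $\mathrm P=\mathrm{NP}$.
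\end{abstract}

\section{Introduction}
NUM describes congestion control as the maximization of a sum of concave utilities under link capacities~\cite{KMT}. The utilities built into a protocol, such as the $\alpha$-fair ones~\cite{MW}, need not be those of its users. Ji and Ying~\cite{JY} proposed to keep the protocol as a lower level and to let an upper level tune one parameter per user, for instance her fairness exponent, within a bounded range. Their algorithm DBiNUM finds an approximate stationary point of the resulting objective. They also prove that the formulation loses nothing on a single link with $\alpha$-fair true utilities, and suggest that this may extend to networks with suitable structure.

Stationarity leaves two possible losses uncontrolled. The best parameters may induce an allocation far from the true optimum, and good parameters may be hard to find. This leads to the question of this paper:

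\medskip
\emph{Given the surrogates that a network can run and a class of true utilities, how much utility can tuning recover, and how much of it can be recovered efficiently?}
\medskip

Earlier results do not settle either part. For logarithmic surrogates with unrestricted weights and concave true utilities, there is no loss~\cite{KMT}. That argument needs the surrogate's marginal utility to be freely adjustable, whereas all $\alpha$-fair surrogates have the same marginal utility at rate $1$. Recent distributed bilevel methods avoid Hessians~\cite{Niu} or converge linearly when the overall objective is assumed strongly convex~\cite{TB}, but they do not compare with the single-level optimum. General bilevel programs~\cite{HJS} and sums of sigmoids~\cite{UB} are NP-hard to optimize, which gives no threshold for a given class of utilities.

The closest results in spirit concern selfish routing. There, simple policies are optimal approximation algorithms for network design~\cite{R06} and for certain taxation problems~\cite{CDR,PG}, and bounded tolls have been analyzed in~\cite{BSS}. We borrow from this literature the method of summing a scalar inequality against a variational inequality~\cite{R03,CSS}. Our update is a damped form of the user adaptation in~\cite{KMT}, with a truncation like that of the tolls in~\cite{BSS}. One of our two reductions uses partition systems and randomized decoding in the tradition of~\cite{Feige,Hastad,BFF}, and is related to the hypergraph hardness of~\cite{GL}. The contributions are as follows.

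\begin{itemize}
\item We characterize all multiplicative and additive guarantees that optimal tuning satisfies on every network (Theorem~\ref{th:att}). In particular, we find exactly when the bilevel formulation is lossless.
\item We give a local update that uses no Hessians and no information from other users (Theorem~\ref{th:alg}). We prove that every guarantee outside the range of its analysis is NP-hard to achieve (Theorem~\ref{th:hard}). The main device is a negligible population of low-rate users whose parameters switch the rest of the network between good and bad allocations.
\item We compute the thresholds for standard utility classes (Corollary~\ref{cor:fair}). The proof also gives the exact approximation threshold of ordinary nonconcave NUM (Corollary~\ref{cor:num}).
\end{itemize}

\section{Problem Formulation}
A network has $n$ users and finitely many links. Link $l$ has capacity $c_l>0$. User $r$ has a nonempty route $\mathcal L_r$ and a true utility $u_r$ from a fixed family $\F$. Put
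\[
\X=\Big\{\bx>0:\sum_{r:l\in\mathcal L_r}x_r\le c_l\text{ for all }l\Big\},\qquad
\OPT=\sup_{\bx\in\X}\sum_{r=1}^n u_r(x_r).
\]
Routes are arbitrary sets of links. They can be made into paths of a graph by inserting connecting links that are never saturated. A \emph{cap} is a link used by one user only.

\subsection{NUM with Tunable Surrogates}
Fix surrogates $U(x;\alpha)$, $\alpha\in[a,b]$. The bilevel problem is
\begin{equation}\label{eq:bi}
\Psi^*=\sup_{\ba\in[a,b]^n}\Big[\Psi(\ba)=\sum_r u_r(x_r^*(\ba))\Big],\qquad
\bx^*(\ba)=\argmax_{\bx\in\X}\sum_r U(x_r;\alpha_r).
\end{equation}
This is the constrained form used in the validation study of~\cite{JY}. Section~\ref{sec:disc} treats the barrier form used in its simulations. Write $s(x;\alpha)=\partial_xU(x;\alpha)$ and
\[
\lo(x)=\min_\alpha s(x;\alpha),\qquad \hi(x)=\max_\alpha s(x;\alpha),\qquad S(x)=[\lo(x),\hi(x)].
\]

\begin{assumption}\label{as:1}
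The function $s$ is $C^1$ on $(0,\infty)\times[a,b]$, with $s>0$, $\partial_xs<0$, and $\lo(x)\to\infty$ as $x\to0$. Every $u\in\F$ is strictly increasing and $C^2$ on $(0,\infty)$. On each compact subinterval, $|u''|$ is bounded uniformly over $\F$.
\end{assumption}

Assumption~\ref{as:1} is in force throughout. It covers the $\alpha$-fair surrogates $s=x^{-\alpha}$ with $a>0$, and it does not require concave true utilities. Note that $\lo$ and $\hi$ are decreasing.

We use two standard facts. First, a sum of increasing concave functions of the $x_r$, each with infinite slope at $0$, attains its maximum on $\X$. Indeed, it has a maximizer on the closure, and a point with a zero coordinate is improved by moving toward a point of $\X$. Second, $\bx\in\X$ equals $\bx^*(\ba)$ if and only if the numbers $q_r=s(x_r;\alpha_r)$ satisfy
\begin{equation}\label{eq:vi}
\sum_r q_r(y_r-x_r)\le0\quad\text{for all }\by\in\X.
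\end{equation}
Equivalently, $q_r=\sum_{l\in\mathcal L_r}p_l$ for some \emph{prices} $p_l\ge0$ that vanish on unsaturated links. Call $\bx$ \emph{reachable} if it equals some $\bx^*(\ba)$. Since $s(x;\cdot)$ takes every value in $S(x)$, a point $\bx\in\X$ is reachable exactly when \eqref{eq:vi} holds for some $q_r\in S(x_r)$.

\subsection{Performance Guarantees}
We study bounds of the form $\OPT\le\Gamma\Psi+\beta n$.

\begin{definition}
A pair $(\Gamma,\beta)$ is \emph{admissible} if $\Gamma\ge1$ and $u(x)\le\Gamma u(x)+\beta$ for all $u\in\F$ and $x>0$. A network is \emph{$\Delta$-bounded} if each link has at most $\Delta$ users, each route has at most $\Delta$ links, and all capacities lie in $[1/\Delta,\Delta]$.
\end{definition}

Admissible pairs include all additive guarantees ($\Gamma=1$, $\beta\ge0$) and, for nonnegative utilities, all multiplicative ones ($\beta=0$). From now on $(\Gamma,\beta)$ is admissible. In statements about polynomial-time algorithms, capacities are rational, and we assume that the surrogates, the utilities, their concave envelopes and their slopes can be evaluated in polynomial time.

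\section{Algorithm and Main Results}
We first state the two conditions that govern the problem, and then give the algorithm and the theorems.

\subsection{Two Conditions on the Utility Families}
Consider the inequality
\begin{equation}\label{eq:star}
u(y)\le\Gamma u(x)+\beta+\mu\, q\,(y-x),
\end{equation}
and the following conditions, neither of which mentions a network:
\begin{align}
&\exists\mu\ge0\quad\forall u\in\F\quad\forall x>0\quad\forall y>0\quad\exists q\in S(x):\quad\eqref{eq:star}\text{ holds};\tag{Att}\label{att}\\
&\exists\mu\ge0\quad\forall u\in\F\quad\forall x>0\quad\exists q\in S(x)\quad\forall y>0:\quad\eqref{eq:star}\text{ holds}.\tag{Eff}\label{eff}
\end{align}
They will describe what is attainable and what is efficiently attainable. If either holds with $\mu=0$, then both do, and every allocation meets the guarantee. Let $\widehat u$ be the concave envelope of $u$, that is, its least concave majorant on $(0,\infty)$, possibly $+\infty$.

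\begin{proposition}\label{pr:env}
Condition \eqref{eff} holds if and only if \eqref{att} holds and $\widehat u\le\Gamma u+\beta$ for all $u\in\F$. If \eqref{eff} holds with $\mu>0$, then each $\widehat u$ is differentiable, and a valid choice of $q$ is
\begin{equation}\label{eq:psi}
\psi_u(x)=\operatorname{median}\{\lo(x),\ \widehat u'(x)/\mu,\ \hi(x)\}.
\end{equation}
The functions $\psi_u$ are nonincreasing and uniformly Lipschitz on compact intervals.
\end{proposition}

In particular, the two conditions coincide for concave families.

\subsection{The Marginal-Matching Algorithm}
In Algorithm~\ref{alg}, each user moves her surrogate marginal utility a fraction $\eta\in(0,1]$ of the way toward $\psi_r=\psi_{u_r}$:
\begin{equation}\label{eq:upd}
s(x_{k,r};\alpha_{k+1,r})=(1-\eta)\,s(x_{k,r};\alpha_{k,r})+\eta\big(\psi_r(x_{k,r})+e_{k,r}\big).
\end{equation}
In the exact algorithm $e_{k,r}=0$. The right side then lies in $S(x_{k,r})$, so a solution exists in $[a,b]$, and any solution may be used. The error $\bm e_k$ models inexact feedback and inexact lower-level solutions.

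\begin{algorithm}[h]
\caption{Marginal Matching}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} any $\ba_0\in[a,b]^n$, multiplier $\mu>0$, stepsize $\eta$.
\FOR{$k=0,1,\dots$}
\STATE The network runs its lower-level protocol and reaches $\bx_k=\bx^*(\ba_k)$.
\STATE Each user $r$ observes her own rate $x_{k,r}$ and chooses $\alpha_{k+1,r}$ by \eqref{eq:upd}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
\begin{theorem}\label{th:att}
The bound $\OPT\le\Gamma\Psi^*+\beta n$ holds on every network if and only if \eqref{att} holds. In particular, $\Psi^*=\OPT$ on every network if and only if there is $\mu>0$ such that
\begin{equation}\label{eq:cal}
u'(x)/\mu\in S(x)\quad\text{for all }u\in\F\text{ and }x>0.
\end{equation}
\end{theorem}

Theorem~\ref{th:att} concerns the best parameters, however they are found. The next theorem concerns those found by Algorithm~\ref{alg}.

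\begin{theorem}\label{th:alg}
Suppose \eqref{eff} holds with $\mu>0$. For every $\Delta$ there are $\eta$ and $C$, depending only on $\Delta,\mu,s,\F$, such that on every $\Delta$-bounded network, Algorithm~\ref{alg} with errors $\|\bm e_k\|^2\le n\delta^2$ satisfies
\[
\OPT\le\frac\Gamma K\sum_{k=0}^{K-1}\Psi(\ba_k)+\beta n+Cn\big(K^{-1/2}+\delta\big).
\]
If the members of $\F$ are uniformly strongly concave on each compact interval, then also
\[
\OPT\le\Gamma\Psi(\ba_K)+\beta n+Cn\big(e^{-K/C}+\delta\big).
\]
\end{theorem}

These bounds compare with the global optimum of the true problem. For fixed $\Delta$, the number of rounds needed for a given accuracy per user does not depend on $n$.

A lower bound needs some tuning power, since for $a=b$ there is nothing to compute.

\begin{assumption}\label{as:2}
There are $u_0\in\F$ and a rational $\kappa\in(0,1)$ such that
\[
\lim_{\omega\to0}\frac{\omega\,\big(\hi(\omega)-\lo(\kappa\omega)\big)}{1+|u_0(\kappa\omega)|}=\infty.
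\]
\end{assumption}

For $\alpha$-fair surrogates with $a<b$ and $b>1$, this holds whenever some member of $\F$ is $o(\omega^{1-b})$ at $0$. Any utility that is bounded below or logarithmic qualifies. The simulations in~\cite{JY} use $b=100$. For such utilities the assumption also holds for the weighted surrogates $s=\alpha x^{-2}$, $0<a<b$.

\begin{theorem}\label{th:hard}
Suppose Assumption~\ref{as:2} holds and \eqref{eff} fails. Then there are constants $\Delta,t_0,t_1$ with $t_1>\Gamma t_0+\beta\ge t_0$ such that it is NP-hard to distinguish $\Delta$-bounded networks with $\Psi^*\ge t_1n$ from those with $\Psi^*\le t_0n$. The networks use at most three fixed members of $\F$.
\end{theorem}

Evaluating $\Psi(\ba)$ only requires solving a convex program. Hence Theorems~\ref{th:alg} and~\ref{th:hard} give a complete classification under Assumption~\ref{as:2} and $\mathrm P\ne\mathrm{NP}$:
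\begin{quote}
\emph{Parameters with $\Psi^*\le\Gamma\Psi(\ba)+(\beta+\varepsilon)n$ can be found in polynomial time on $\Delta$-bounded networks, for all fixed $\Delta$ and $\varepsilon>0$, if and only if \eqref{eff} holds.}
\end{quote}
The algorithm is local and competes with $\OPT$. The lower bound applies to centralized algorithms that know all utilities and compete only with $\Psi^*$. Taking $(\Gamma,\beta)=(1,0)$, problem \eqref{eq:bi} can be solved efficiently to every fixed accuracy per user exactly when \eqref{eq:cal} holds and all members of $\F$ are concave. For concave families, tuning is therefore either lossless or NP-hard.

\section{Proof of the Main Results}
The propositions are proved in the appendix.

\subsection{Attainable Guarantees}
The first proposition steers the lower level as close to a target as the surrogates allow.

\begin{proposition}\label{pr:steer}
For every $\by\in\X$ there is a reachable $\bx$ with $\sum_r\max_{q\in S(x_r)}q\,(y_r-x_r)\le0$.
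\end{proposition}

The second gives a network on which tuning has no effect, although capping some users would help.

\begin{proposition}\label{pr:block}
Suppose \eqref{att} fails. There are $u^-,u^+\in\F$, rationals $0<y^-\le Y$, reals with $W_1>\Gamma W_0+\beta\ge W_0$, and an integer $N_0$ with the following property. For every positive multiple $N$ of $N_0$ there is a network, called a \emph{block}, with rational capacities and $N$ users with utilities $u^\pm$, some of them \emph{marked}, such that:
\begin{enumerate}
\item[(i)] all feasible rates are at most $Y$, and $\Psi(\ba)=NW_0$ for every $\ba$;
\item[(ii)] if all marked users are capped at $y^-$, then $\Psi(\ba)=NW_1$ for every $\ba$.
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{th:att}]
Assume \eqref{att}. Given $\by\in\X$, take $\bx$ from Proposition~\ref{pr:steer} and sum \eqref{eq:star} over the users. This gives $\sum_ru_r(y_r)\le\Gamma\Psi^*+\beta n$. If \eqref{att} fails, a block has $\OPT\ge NW_1>\Gamma\Psi^*+\beta N$.

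Now let $(\Gamma,\beta)=(1,0)$. Condition \eqref{att} forces $\mu>0$, since $u$ is strictly increasing. Letting $y\to x$ from both sides gives \eqref{eq:cal}. Conversely, \eqref{eq:cal} and the monotonicity of $\lo,\hi$ give $u(y)-u(x)\le\mu\hi(x)(y-x)$ for $y>x$, and $u(y)-u(x)\le\mu\lo(x)(y-x)$ for $y<x$.
\end{proof}

\subsection{Convergence of Marginal Matching}
Let $\Phi(\bx)=\sum_r\int_1^{x_r}\psi_r(t)\,dt$ and $\Phi^*=\max_\X\Phi$. Define the mismatch $g_{k,r}=\psi_r(x_{k,r})-s(x_{k,r};\alpha_{k,r})$.

\begin{proposition}\label{pr:desc}
There is a compact interval $J\subset(0,\infty)$ containing all reachable rates of all $\Delta$-bounded networks. Choose $0<\sigma\le L$ so that $\sigma\le-\partial_xs\le L$ on $J\times[a,b]$ and all $\psi_u$ are $L$-Lipschitz on $J$. Let $\eta=\sigma/L$ and $\Lambda_k=\Phi^*-\Phi(\bx_k)+\frac{\eta}{32L}\|\bm g_k\|^2$. Then
\begin{equation}\label{eq:desc}
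\Lambda_{k+1}\le\Lambda_k-\frac{\eta^2}{32L}\|\bm g_k\|^2+\frac2L\|\bm e_k\|^2.
\end{equation}
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{th:alg}]
For $\by\in\X$, sum \eqref{eq:star} with $q=\psi_r(x_{k,r})$ and apply \eqref{eq:vi} at $\bx_k$. The last term is then at most $\mu\langle\bm g_k,\by-\bx_k\rangle$, so
\begin{equation}\label{eq:res}
\OPT\le\Gamma\Psi(\ba_k)+\beta n+\mu\Delta\sqrt n\,\|\bm g_k\|.
\end{equation}
A maximizer $\bx^\circ$ of $\Phi$ is reachable because $\psi_r(x)\in S(x)$, so it lies in $J^n$. Since $\hi$ is bounded on $J$, we get $\Lambda_0=O(n)$. Also $\Lambda_k\ge0$. Summing \eqref{eq:desc} gives $\frac1K\sum_{k<K}\|\bm g_k\|^2=O(n(1/K+\delta^2))$. Averaging \eqref{eq:res} and using Cauchy--Schwarz proves the first bound.

In the strongly concave case, all three functions in \eqref{eq:psi} decrease on $J$ at a rate of at least some $\nu>0$, and so does their median. By \eqref{eq:vi},
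\[
\Phi^*-\Phi(\bx_k)\le\langle\bm g_k,\bx^\circ-\bx_k\rangle-\tfrac\nu2\|\bx^\circ-\bx_k\|^2\le\|\bm g_k\|^2/(2\nu).
\]
Thus $\Lambda_k$ and $\|\bm g_k\|^2$ are within constant factors of each other. Then \eqref{eq:desc} gives $\|\bm g_K\|^2=O(n(e^{-cK}+\delta^2))$ for a constant $c>0$, and \eqref{eq:res} proves the second bound.
\end{proof}

\subsection{Hardness of All Other Guarantees}
A \emph{Label Cover} instance consists of a biregular bipartite graph $(V\cup Z,E)$ with degrees between $1$ and $D$, an alphabet $\Sigma$, and maps $\pi_{vz}:\Sigma\to\Sigma$ for $vz\in E$. A labeling $\lambda:V\cup Z\to\Sigma$ satisfies $vz$ if $\pi_{vz}(\lambda_v)=\lambda_z$. We use the following theorem~\cite{ALMSS,Raz,Feige}.
\begin{quote}
\emph{For every $\gamma>0$ there are $D$ and $\Sigma$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies at most a $\gamma$ fraction of the edges (NO).}
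\end{quote}

Fix $D,\Sigma$, an integer $N_0$, and rationals $0<y^-\le Y$. Given an instance, a \emph{payload of scale $N$} is a network with at least $N|V|$ users and all feasible rates at most $Y$, together with a set of \emph{gates}. A gate is a pair $(r,\tau)$, where $r$ is a user and $\tau$ labels one or two vertices. Each user may have at most $|\Sigma|$ gates, and each vertex may occur in the gates of at most $DN$ users.

A labeling $\lambda$ \emph{closes} $(r,\tau)$ if it extends $\tau$. Let $\mathcal N_\lambda$ be the payload with a cap $y^-$ on each user who has a closed gate. The next proposition implements the choice of $\lambda$ through surrogate parameters, at negligible cost in utility.

\begin{proposition}\label{pr:ctrl}
Suppose Assumption~\ref{as:2} holds, and let $\zeta>0$. There is a positive multiple $N$ of $N_0$, independent of the instance, such that every payload of scale $N$ can be extended in polynomial time, by new links and new users called \emph{controllers}, to a network with $n$ users and the following properties.
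\begin{enumerate}
\item[(i)] There are at most $\zeta n$ controllers. Their total utility is at most $\zeta n$ in every feasible allocation.
\item[(ii)] For every $\lambda$, every reachable allocation of $\mathcal N_\lambda$ extends to a reachable allocation in which the controllers have total utility at least $-\zeta n$.
\item[(iii)] Each gate $(r,\tau)$ has one new link, used by $r$ and by controllers. No other new link carries a payload user. For every feasible allocation there is a labeling $\lambda$ such that the controllers leave capacity at least $Y$ on the link of each gate not closed by $\lambda$.
\item[(iv)] If the payload is $\Delta_0$-bounded, the extension is $\Delta$-bounded, with $\Delta$ depending only on $\Delta_0$ and the fixed constants.
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{th:hard}]
By Proposition~\ref{pr:env} there are two cases. In each we find constants $W_1>\Gamma W_0+\beta\ge W_0$, independent of $\gamma$, and build a payload, which we extend by Proposition~\ref{pr:ctrl}. We show that the average utility of the payload users
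\begin{itemize}
\item equals $W_1$ in some reachable allocation, for a YES instance;
\item is at most $W_0+\xi(\gamma)$ in every reachable allocation, for a NO instance, where $0\le\xi(\gamma)\to0$ as $\gamma\to0$.
\end{itemize}

\noindent{\bf Case 1: \eqref{att} fails.} Take one block from Proposition~\ref{pr:block} for each edge $vz$. Give each of its marked users $r$ the gates $(r,\{v\mapsto i,\ z\mapsto\pi_{vz}(i)\})$, $i\in\Sigma$. If $\lambda$ satisfies all edges, then all marked users are capped in $\mathcal N_\lambda$. Propositions~\ref{pr:block}(ii) and~\ref{pr:ctrl}(ii) give the YES claim.

For a NO instance, fix any $\ba$, and take $\lambda$ from Proposition~\ref{pr:ctrl}(iii) applied to $\bx^*(\ba)$. With the controllers' rates held fixed, each block maximizes its own surrogate utility subject to its own links and the capacity left on its gates. If $\lambda$ does not satisfy the block's edge, none of these gates is closed, so they impose no restriction and the block has utility $NW_0$. At most a $\gamma$ fraction of the blocks remain. Hence we may take $\xi(\gamma)=\gamma\,(\max\{u^-(Y),u^+(Y)\}-W_0)$.

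\medskip
\noindent{\bf Case 2: $\widehat u(x_0)>\Gamma u(x_0)+\beta$ for some $u\in\F$ and $x_0>0$.} The value $\widehat u(x_0)$ is the supremum of the chords of $u$ over $x_0$. By admissibility there are $0<y^-<y^+$ and $p\in(0,1)$ with $x_0=py^++(1-p)y^-$ and
\[
W_1:=pu(y^+)+(1-p)u(y^-)>\Gamma W_0+\beta,\qquad W_0:=u(x_0).
\]
By continuity we may take $y^\pm$ and $p$ rational. Let $Q$ be the denominator of $p$, and set $Y=y^+$ and $N_0=Q^{|\Sigma|}$. On $\Omega=[Q]^\Sigma\times[N/N_0]$, define $X_i(f)=y^+$ if the $i$th coordinate of $f$ is at most $pQ$, and $X_i(f)=y^-$ otherwise. Under the uniform measure the $X_i$, $i\in\Sigma$, are independent, with mean $x_0$ and variance at most $Y^2$. For $I\subseteq\Omega$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{i\in\Sigma}\theta_i(I)^2\le Y^2,\qquad\text{where }\theta_i(I)=\frac1N\sum_{f\in I}(X_i(f)-x_0).
\end{equation}

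The payload users are the pairs $(v,f)\in V\times\Omega$, each with utility $u$ and cap $y^+$. User $(v,f)$ has a gate with $\tau=\{v\mapsto i\}$ for every $i$ such that $X_i(f)=y^-$. For each $z\in Z$ and each family $(I_v)_{v\sim z}$ of subsets of $\Omega$, not all empty, add a link used by all $(v,f)$ with $v\sim z$ and $f\in I_v$. Its capacity is
\begin{equation}\label{eq:cap}
x_0\sum_{v\sim z}|I_v|+N\max_{j\in\Sigma}\sum_{v\sim z}\max\big(\{0\}\cup\{\theta_i(I_v):\pi_{vz}(i)=j\}\big).
\end{equation}

Suppose $\lambda$ satisfies all edges, and give $(v,f)$ the rate $X_{\lambda_v}(f)$. The load on the link above is $x_0\sum|I_v|+N\sum\theta_{\lambda_v}(I_v)$. Taking $j=\lambda_z$ in \eqref{eq:cap} shows that this is feasible. Every user is at a cap of $\mathcal N_\lambda$, so this is the lower-level solution of $\mathcal N_\lambda$ for all parameters. Its average utility is $W_1$, and Proposition~\ref{pr:ctrl}(ii) gives the YES claim.

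For a NO instance, take any feasible allocation. Put $t=\gamma^{1/4}$ and $I_v=\{f:x_{(v,f)}>x_0+t\}$. For each $z$, let $j_z$ attain the outer maximum in \eqref{eq:cap} for these sets, and let $\theta_{vz}$ be the corresponding inner maxima. Feasibility gives
\[
t\sum_{v\sim z}|I_v|/N\le\sum_{v\sim z}\theta_{vz}.
\]
Label $z$ by $j_z$. Label $v$ at random, choosing each $i$ with probability at least $\theta_i(I_v)^2/Y^2$, as \eqref{eq:bessel} permits. Edge $vz$ is satisfied with probability at least $\theta_{vz}^2/Y^2$. So the average of $\theta_{vz}^2$ over $E$ is at most $\gamma Y^2$, and the average of $\theta_{vz}$ is at most $Y\sqrt\gamma$. By regularity, the fraction of payload users with rate above $x_0+t$ is at most $Y\sqrt\gamma/t=Yt$. Hence we may take
\[
\xi(\gamma)=u(x_0+t)-u(x_0)+Yt\,\big(u(Y)-u(x_0)\big).
\]

\noindent{\bf Conclusion in both cases.} Including the controllers, $\Psi^*/n$ is at least $t_1=W_1-\zeta(1+|W_1|)$ for YES instances, and at most $t_0=W_0+\xi(\gamma)+\zeta(1+|W_0|)$ for NO instances. Choose $\gamma$ and $\zeta$ so small that $t_1>\Gamma t_0+\beta$. Since $t_0\ge W_0$, we also have $\Gamma t_0+\beta\ge t_0$. Now $D,\Sigma,N$ are constants. Both payloads therefore have bounded routes, boundedly many users per link, and capacities in a fixed finite set of positive rationals. The reduction takes polynomial time, and Proposition~\ref{pr:ctrl}(iv) supplies $\Delta$.
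\end{proof}

\section{Case Studies}
The conditions can be solved explicitly for the surrogates used in~\cite{JY}. We say that the \emph{threshold} is $c$ if $c$ is the best guarantee of optimal tuning against $\OPT$, it is achieved in the sense of Theorem~\ref{th:alg}, and every better guarantee is NP-hard even against $\Psi^*$.

\begin{corollary}\label{cor:fair}
Let $s(x;\alpha)=x^{-\alpha}$ with $0<a<b$ and $b>1$, and let $R>1$.
\begin{enumerate}
\item[(i)] A family of $\widetilde\alpha$-fair true utilities has $\Psi^*=\OPT$ on every network if and only if all its exponents lie in $[a,b]$. In that case the utility of the exact algorithm converges linearly to $\OPT$.
\item[(ii)] If $\F=\{w\sqrt x:1\le w\le R\}$ and $a\le\frac12$, the multiplicative threshold is $\dfrac{1+R}{2\sqrt R}$.
\item[(iii)] If $\F=\{w\log x:1\le w\le R\}$ and $a\le1$, the additive threshold is $\mu_R-1-\log\mu_R$ per user, where $\mu_R=R^{R/(R-1)}/e$.
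\item[(iv)] If $\F=\{x\}$ or $\F=\{\log(1+x)\}$, then $\OPT/\Psi^*$ is unbounded, and $\Psi^*$ is NP-hard to approximate within any constant factor.
\end{enumerate}
\end{corollary}

Part (i) shows that the multi-link extension suggested in~\cite{JY} needs no condition on the topology, only one on the exponents. In (ii) and (iii), the proof shows that the fixed exponents $\frac12$ and $1$ already attain the thresholds. Thus, against unknown weights, no efficient tuning has a better worst-case guarantee than no tuning, unless $\mathrm P=\mathrm{NP}$.

The reduction also settles the case in which the rates are chosen directly, with no surrogates.

\begin{corollary}\label{cor:num}
Assume $\mathrm P\ne\mathrm{NP}$. An allocation with $\OPT\le\Gamma\sum_ru_r(x_r)+(\beta+\varepsilon)n$ can be found in polynomial time on $\Delta$-bounded networks, for all fixed $\Delta$ and $\varepsilon>0$, if and only if $\widehat u\le\Gamma u+\beta$ for all $u\in\F$. For nonnegative utilities, the best factor is therefore $\sup_{u,x}\widehat u(x)/u(x)$.
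\end{corollary}

\section{Discussion on User Feedback and the Lower Level}\label{sec:disc}
The multiplier $\mu$ depends on the class $\F$ and the desired guarantee, but not on the network. For concave utilities, Algorithm~\ref{alg} needs one query of $u_r'$ per user and round, as DBiNUM does. For nonconcave utilities it needs the slope of the user's own concave envelope. This is private to the user but is not a local derivative query, and we do not claim that local queries suffice.

The simulations in~\cite{JY} replace the capacity constraints by logarithmic barriers, and its general formulation adds a small quadratic term. Accordingly, let $\bx^{\tau,\rho}(\ba)$ maximize
\[
\sum_r\Big(U(x_r;\alpha_r)-\frac\rho2x_r^2\Big)+\tau\sum_l\log\Big(c_l-\sum_{r:l\in\mathcal L_r}x_r\Big),\qquad 0<\tau\le1,\quad0\le\rho\le1.
\]

\begin{proposition}\label{pr:bar}
On $\Delta$-bounded networks, the coordinates of $\bx^{\tau,\rho}(\ba)$ lie in a compact subinterval of $(0,\infty)$, and $\|\bx^{\tau,\rho}(\ba)-\bx^*(\ba)\|^2\le Cn(\tau+\rho)$. The interval and $C$ depend only on $\Delta$ and $s$.
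\end{proposition}

By Lipschitz continuity, running \eqref{eq:upd} with these rates is an instance of Theorem~\ref{th:alg} with $\delta=O(\sqrt{\tau+\rho})$. On the networks of Theorem~\ref{th:hard}, the objective changes by $O(n\sqrt{\tau+\rho})$ uniformly in $\ba$. The hardness therefore persists for this smooth, strongly concave lower level when $\tau$ and $\rho$ are sufficiently small constants.

\section{Conclusion and Future Work}
We determined the worst-case guarantees of surrogate tuning and, under Assumption~\ref{as:2}, which of them are computationally achievable. Three questions remain. Our hard networks have large constants $\Delta$, and the thresholds may be better on trees or on networks with very short routes. For surrogates violating Assumption~\ref{as:2}, the threshold against $\Psi^*$ can be smaller than \eqref{eff} indicates, and we have not determined it. Finally, it is open which guarantees can be achieved for nonconcave utilities using only feedback at the allocated rates.

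\appendix
\section{Proof of Proposition~\ref{pr:env}}
Condition \eqref{eff} implies \eqref{att}. It also gives, for each $x$, an affine majorant of $u$ whose value at $x$ is $\Gamma u(x)+\beta$. Hence $\widehat u\le\Gamma u+\beta$.

Conversely, assume this bound and \eqref{att}. We may assume $\mu>0$. At a contact point $x$, where $\widehat u(x)=u(x)$, every supergradient of $\widehat u$ is a supergradient of $u$, and so equals $u'(x)$. Off the closed contact set, $\widehat u$ is locally affine, since otherwise it could be lowered to a short chord. Thus $\widehat u$ is differentiable and, being concave, is $C^1$.

If $[x,x']$ contains no contact point, then $\widehat u'(x)=\widehat u'(x')$. Otherwise these two slopes equal the values of $u'$ at the first and last contact points in $[x,x']$. So $\widehat u'$ inherits the Lipschitz constant of $u'$ on each compact interval. The functions $\lo,\hi$ are also nonincreasing and Lipschitz there, and the median preserves both properties.

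Let $g=\widehat u'(x)$. For all $y>0$,
\begin{equation}\label{eq:sup}
u(y)\le\Gamma u(x)+\beta+g(y-x).
\end{equation}
If $g/\mu\in S(x)$, this is \eqref{eq:star} with $q=\psi_u(x)$. If $g/\mu>\hi(x)$, then $\psi_u(x)=\hi(x)$, and \eqref{eq:star} follows from \eqref{att} for $y\ge x$ and from \eqref{eq:sup} for $y<x$. If $g/\mu<\lo(x)$, then $\psi_u(x)=\lo(x)$, and we use \eqref{att} for $y\le x$ and \eqref{eq:sup} for $y>x$.\qed

\section{Proof of Proposition~\ref{pr:steer}}
Let $G_r$ be a continuous function with slope $\hi$ on $(0,y_r)$ and slope $\lo$ on $(y_r,\infty)$. It is increasing and concave, has infinite slope at $0$, and its supergradients at $x$ lie in $S(x)$. Let $\bx$ maximize $\sum_rG_r(x_r)$ over $\X$. By optimality, \eqref{eq:vi} holds for some supergradients $q_r\in S(x_r)$, so $\bx$ is reachable. Moreover, $q_r=\hi(x_r)$ if $x_r<y_r$, and $q_r=\lo(x_r)$ if $x_r>y_r$. Hence $q_r(y_r-x_r)=\max_{q\in S(x_r)}q(y_r-x_r)$, and \eqref{eq:vi} at $\by$ is the claim.\qed

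\section{Proof of Proposition~\ref{pr:block}}
For $y=x$, inequality \eqref{eq:star} is admissibility. For $y<x$ and $y>x$, respectively, it holds for some $q\in S(x)$ exactly when
\[
\mu\le\mu^-(u,x,y):=\frac{\Gamma u(x)+\beta-u(y)}{\lo(x)(x-y)},\qquad
\mu\ge\mu^+(u,x,y):=\frac{u(y)-\Gamma u(x)-\beta}{\hi(x)(y-x)}.
\]
All values of $\mu^-$ are positive. Since $\mu=\inf\mu^-$ does not satisfy \eqref{att}, there are $u^\pm\in\F$, $y^-<x^-$ and $x^+<y^+$ with
\[
m^+:=\mu^+(u^+,x^+,y^+)>m^-:=\mu^-(u^-,x^-,y^-)>0.
\]
By continuity the four rates may be taken rational. Put $A^-=\lo(x^-)(x^--y^-)$ and $A^+=\hi(x^+)(y^+-x^+)$. Choose positive integers $n^\pm,k^\pm$ with
\begin{equation}\label{eq:ratio}
1<\frac{n^-A^-}{n^+A^+}<\frac{m^+}{m^-},\qquad k^-(x^--y^-)=k^+(y^+-x^+).
\end{equation}
Define
\[
W_0=\frac{n^-u^-(x^-)+n^+u^+(x^+)}{n^-+n^+},\qquad W_1=\frac{n^-u^-(y^-)+n^+u^+(y^+)}{n^-+n^+}.
\]
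Then $(n^-+n^+)(W_1-\Gamma W_0-\beta)=n^+A^+m^+-n^-A^-m^->0$. Admissibility gives $\Gamma W_0+\beta\ge W_0$.

Write $N^\pm=Nn^\pm/(n^-+n^+)$. Choose $N_0$, a multiple of $n^-+n^+$, so large that $N^\pm\ge k^\pm$ and $N^+\lo(y^+)\ge k^+\hi(x^+)$ for $N\ge N_0$. The block has $N^-$ marked users with utility $u^-$ and cap $x^-$, and $N^+$ unmarked users with utility $u^+$. Every set of $k^-$ marked and $k^+$ unmarked users shares a link of capacity
\[
Y:=k^-x^-+k^+x^+=k^-y^-+k^+y^+.
\]
In particular, feasible rates are at most $Y$.

Give the marked and unmarked users the rates $(x^-,x^+)$ in case (i), and $(y^-,y^+)$ in case (ii). All shared links are saturated, and each marked user is at a cap. Fix any $\ba$, and let $q_r$ be the surrogate marginal utilities at these rates. It remains to find prices.

Let $\Pi=\frac1{k^+}\sum_{r\text{ unmarked}}q_r$. For unmarked $r$ we have $q_r\in[\lo(y^+),\hi(x^+)]$, so the numbers $q_r/\Pi$ lie in $[0,1]$ and sum to $k^+$. Such a vector is a convex combination of indicators of $k^+$-sets. It is therefore the vector of inclusion probabilities of a random set of $k^+$ unmarked users. Together with a uniformly random set of $k^-$ marked users, this defines a random shared link. Price each shared link at $\Pi$ times its probability.

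An unmarked user now has route price exactly $q_r$. By \eqref{eq:ratio}, a marked user pays
\[
\frac{\Pi k^-}{N^-}\le\frac{n^+k^-}{n^-k^+}\,\hi(x^+)=\frac{n^+A^+}{n^-A^-}\,\lo(x^-)<\lo(x^-)\le q_r
\]
on the shared links. Put the remainder on her saturated cap. Thus the stated allocation is $\bx^*(\ba)$.\qed

\section{Proof of Proposition~\ref{pr:desc}}
A link with positive price is saturated, so one of its users has rate at least $\Delta^{-2}$. Its price is therefore at most $\hi(\Delta^{-2})$. Every reachable rate thus satisfies $\lo(x_r)\le\Delta\hi(\Delta^{-2})$ and $x_r\le\Delta$. Since $\lo(x)\to\infty$ at $0$, this gives $J$.

Write $\bm d=\bx_{k+1}-\bx_k$, $\bm s_k=(s(x_{k,r};\alpha_{k,r}))_r$ and $\bm\psi_k=(\psi_r(x_{k,r}))_r$. By \eqref{eq:upd} and the mean value theorem,
\begin{equation}\label{eq:mv}
\bm s_{k+1}=(1-\eta)\bm s_k+\eta(\bm\psi_k+\bm e_k)-H\bm d,
\end{equation}
where $H$ is diagonal with entries in $[\sigma,L]$. By \eqref{eq:vi}, $\langle\bm s_k,\bm d\rangle\le0\le\langle\bm s_{k+1},\bm d\rangle$. Hence $\langle\bm\psi_k+\bm e_k,\bm d\rangle\ge(\sigma/\eta)\|\bm d\|^2=L\|\bm d\|^2$. Since $\nabla\Phi$ is $L$-Lipschitz on $J^n$,
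\begin{equation}\label{eq:a}
\Phi(\bx_{k+1})-\Phi(\bx_k)\ge\frac L2\|\bm d\|^2-\|\bm e_k\|\|\bm d\|\ge\frac L4\|\bm d\|^2-\frac1L\|\bm e_k\|^2.
\end{equation}
Equation \eqref{eq:mv} also gives $\bm g_{k+1}=(1-\eta)\bm g_k+\bm h-\eta\bm e_k$, where $\bm h=\bm\psi_{k+1}-\bm\psi_k+H\bm d$ has norm at most $2L\|\bm d\|$. By convexity of the squared norm,
\begin{equation}\label{eq:b}
\|\bm g_{k+1}\|^2\le(1-\eta)\|\bm g_k\|^2+\frac{8L^2}\eta\|\bm d\|^2+2\eta\|\bm e_k\|^2.
\end{equation}
Multiply \eqref{eq:b} by $\eta/(32L)$ and subtract \eqref{eq:a}. The terms in $\|\bm d\|^2$ cancel, and \eqref{eq:desc} follows.\qed

\section{Proof of Proposition~\ref{pr:ctrl}}
Let $\omega\in(0,1)$ be a small rational, and set $M=\lceil2Y/((1-\kappa)\omega)\rceil$. Let $N$ be the largest multiple of $N_0$ with
\begin{equation}\label{eq:force}
DN\hi(y^-)\le\hi(\omega)-\lo(\kappa\omega).
\end{equation}
By Assumption~\ref{as:2}, as $\omega\to0$,
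\begin{equation}\label{eq:cheap}
N\to\infty\qquad\text{and}\qquad\frac MN\big(1+|u_0(\kappa\omega)|\big)\to0.
\end{equation}

\noindent{\bf Construction.} A \emph{bundle} is a set of $M$ controllers, each with utility $u_0$ and cap $\omega$. For each $v\in V\cup Z$ and $i\in\Sigma$, create a \emph{switch} $(v,i)$. It consists of a yes-bundle and a no-bundle that share one link of capacity $M(1+\kappa)\omega$. Let $\mathcal B(v,i)$ consist of the yes-bundle of $(v,i)$ and the no-bundles of all $(v,i')$ with $i'\ne i$. For a gate $(r,\tau)$, let $\mathcal B(\tau)$ be the union of the sets $\mathcal B(v,\tau_v)$ over the vertices labeled by $\tau$. The gate's link is used by $r$ and by all controllers in these bundles. Its capacity is $y^-+|\mathcal B(\tau)|M\omega$.

\medskip
\noindent{\bf Parts (i) and (iv).} There are $2M|\Sigma|(|V|+|Z|)\le2M|\Sigma|(1+D)|V|$ controllers and at least $N|V|$ payload users. By \eqref{eq:cheap}, we can fix $\omega$, independently of the instance, so that the number of controllers is at most
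\begin{equation}\label{eq:few}
\zeta n\big/\big(1+|u_0(1)|+|u_0(\kappa\omega)|\big).
\end{equation}
Each has utility at most $u_0(1)$, which proves (i). A new link has at most $2M|\Sigma|+1$ users, a controller uses at most $DN|\Sigma|+2$ links, and a payload user gains at most $|\Sigma|$ links. The new capacities take at most four fixed values. This proves (iv).

\medskip
\noindent{\bf Part (iii).} Call a bundle \emph{heavy} if its total rate exceeds $M(1+\kappa)\omega/2$. In a feasible allocation, each switch has at most one heavy bundle. For $i\ne i'$, the sets $\mathcal B(v,i)$ and $\mathcal B(v,i')$ contain opposite bundles of switch $(v,i)$. So for each $v$, at most one $i$ has all bundles of $\mathcal B(v,i)$ heavy. Let $\lambda_v$ be this label if it exists, and any label otherwise.

A gate not closed by $\lambda$ contains a bundle that is not heavy. Every bundle has total rate at most $M\omega$, so the controllers leave at least $y^-+M(1-\kappa)\omega/2\ge Y$ on the gate's link.

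\medskip
\noindent{\bf Part (ii).} Call the bundles in $\bigcup_v\mathcal B(v,\lambda_v)$ \emph{active}. There is exactly one in each switch. Give active controllers the rate $\omega$ and the others the rate $\kappa\omega$. All switch links are saturated. A closed gate leaves exactly $y^-$ for its payload user, and any other gate leaves at least $Y$. Together with the given allocation of $\mathcal N_\lambda$, these rates are feasible. By \eqref{eq:few}, the controllers have total utility at least $-\zeta n$.

Take prices that certify reachability in $\mathcal N_\lambda$, and keep them on the payload links. The price of an added cap is positive only if its user has rate $y^-$, and it is then at most $\hi(y^-)$. Move it to one closed gate of that user, and give all other gates price zero. The route prices of the payload users are unchanged.

Price every switch link at $\lo(\kappa\omega)$. An inactive controller lies on no closed gate, so her route price is $\lo(\kappa\omega)\in S(\kappa\omega)$. An active controller pays at most $\lo(\kappa\omega)+DN\hi(y^-)\le\hi(\omega)$, by \eqref{eq:force}. Her cap is saturated, so we can price it to bring her total to $\hi(\omega)\in S(\omega)$. Every route price now lies in the required interval, and only saturated links have positive prices. The allocation is therefore reachable.\qed

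\section{Proofs of Corollaries~\ref{cor:fair} and~\ref{cor:num}}
For Corollary~\ref{cor:fair}, note that $S(1)=\{1\}$. In parts (ii)--(iv), Assumption~\ref{as:2} holds and the families are concave, so it suffices to decide \eqref{att}.

(i) At $x=1$, condition \eqref{eq:cal} forces $\mu=1$. For $x\ne1$, we have $x^{-\widetilde\alpha}\in S(x)$ exactly when $\widetilde\alpha\in[a,b]$. These utilities are uniformly strongly concave on compact intervals, so Theorem~\ref{th:alg} applies.

(ii) With $q=x^{-1/2}\in S(x)$ and $\mu>0$,
\[
\sup_y\big[w\sqrt y-\mu q(y-x)\big]=\Big(\frac w{4\mu}+\frac\mu w\Big)w\sqrt x.
\]
This $q$ is the only choice at $x=1$, and $\mu=0$ is impossible. The least valid $\Gamma$ is thus $\min_\mu\max_w\big(\frac w{4\mu}+\frac\mu w\big)$. By convexity in $w$, only $w=1$ and $w=R$ matter. The minimum occurs where their values agree, at $\mu=\sqrt R/2$, and equals $(1+R)/(2\sqrt R)$.

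(iii) In the same way, with $q=1/x$, the least valid $\beta$ is $\min_\mu\max_{w\in\{1,R\}}[w\log(w/\mu)-w+\mu]$. The minimum occurs where the two values agree, at $\mu=\mu_R$.

In (ii) and (iii), $q$ is the marginal utility of one fixed surrogate. Summing \eqref{eq:star} against \eqref{eq:vi} shows that this surrogate attains the guarantee.

(iv) Suppose \eqref{att} holds with $\beta=0$. Letting $y\to0$ gives $\mu\lo(x)x\le\Gamma u(x)\le\Gamma x$ for all $x$, so $\mu=0$. Then $u$ is bounded, a contradiction.

For Corollary~\ref{cor:num}, suppose first that $\widehat u\le\Gamma u+\beta$ throughout $\F$. Then any $\varepsilon n$-approximate maximizer of the concave function $\sum_r\widehat u_r(x_r)$ over $\X$ meets the guarantee. Otherwise, use the payload of Case 2 in the proof of Theorem~\ref{th:hard}, without gates or controllers. Its NO analysis covers all feasible allocations. So it is NP-hard to distinguish $\OPT\ge W_1n$ from $\OPT\le(W_0+\xi(\gamma))n$, which rules out the guarantee for small $\gamma$ and $\varepsilon$.\qed

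\section{Proof of Proposition~\ref{pr:bar}}
Write $\bx=\bx^{\tau,\rho}(\ba)$ and $\bx^*=\bx^*(\ba)$. Let $p_l$ be $\tau$ divided by the slack of link $l$ at $\bx$. Then $s(x_r;\alpha_r)=\rho x_r+\sum_{l\in\mathcal L_r}p_l$. If the slack is at least $c_l/2$, then $p_l\le2\Delta$. Otherwise some user of $l$ has rate at least $1/(2\Delta^2)$, so $p_l\le\hi(1/(2\Delta^2))$. Hence $\lo(x_r)$ is bounded, which gives the compact interval.

At most $\Delta n$ links carry users, and the load of $\bx^*$ on a link exceeds that of $\bx$ by at most the slack. Therefore
\[
\sum_rs(x_r;\alpha_r)(x_r^*-x_r)\le\rho\Delta^2n+\tau\Delta n.
\]
Adding \eqref{eq:vi} at $\bx^*$ gives $\sigma'\|\bx-\bx^*\|^2\le(\rho\Delta^2+\tau\Delta)n$, where $\sigma'>0$ bounds $-\partial_xs$ from below on a fixed compact interval containing all these rates.\qed

\end{document}
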